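\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtcolorbox{boxC}{colback=blue!10,boxrule=0pt,sharp corners}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Circ}{\mathbb{T}}
\newcommand{\bv}[1]{\|#1\|_{\rm BV}}

\begin{document}

\title{Space Quantization from Noise Alone:\\ Normalized Planar ReLU Networks under the Label-Noise Diffusion of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The space quantization conjecture asserts that, after training, two neurons of a layer are either identical or separated by a power of the regularization strength. We prove that training noise alone has this effect, with no weight decay and with infinitely many data. The setting is a two-layer ReLU network with unit-norm inner weights and fixed output signs, whose inputs have a positive Lipschitz density on the circle. Training follows the label-noise diffusion model of SGD, at a temperature $T$ proportional to the learning rate over the batch size. For every width, initialization and target of bounded variation, the expected number of distinct neurons at time $t$ is $O(1/(Tt)+T^{-1/2})$. After time $T^{-1/2}$, distinct neurons are at least $cT$ apart, except during an expected total time $O(T^{-1/2})$. The count improves to order $\sqrt{A/T}$ when the residual keeps a bounded-variation norm of at most $A$. As a result, no width can hold this norm below $cT^{1/3}$ for long on a curved target. For absolute-value units learning the Euclidean norm from nearly uniform initializations, we show that the exponent $1/3$ is sharp up to logarithms. The restriction on the dimension cannot be dropped: for Gaussian inputs in dimension at least four, ReLU neurons never merge.
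\end{abstract}

\section{Introduction}

Wide networks often finish training with many copies of the same neuron \cite{chen}. Ziyin, Xu, Poggio and Chuang \cite{position} interpret this as the restoration of permutation symmetry, and propose it as a reason why the complexity of a trained model does not grow with its width. They make the proposal quantitative in the \emph{space quantization conjecture}: nonidentical neurons end up at least $\kappa^\beta$ apart, where $\kappa$ is the regularization strength and $\beta>0$. The neurons would then resemble a lattice, and their number would be polynomial in $1/\kappa$ at any width.

Two regularizers accompany the conjecture: weight decay, and the ratio $\eta/S$ of learning rate to batch size. For weight decay, Ref.~\cite{position} proves a special case at global minima, and Ref.~\cite{reconstruction} bounds the number of distinct neurons at stationary points in terms of the sample size, the dimension and the activation. ReLU networks are also known to concentrate their kinks under small initialization \cite{maennel}, label noise \cite{blanc}, and regularized noisy training \cite{shevchenko,liang}. These last results concern a finite training set, and the training points supply the discreteness.

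Whether noise creates a length scale of its own is a different question. On a population loss without weight decay, the best infinitely wide network can have a continuum of distinct neurons, so any quantization must be an effect of the dynamics. The dynamical results known to us give conditions for a symmetric state to attract trajectories \cite{chen,typeII,percolation}. They do not count the surviving neurons uniformly in the width. We obtain such a count for normalized two-layer ReLU networks on planar inputs, under the diffusion model of SGD at temperature $T\propto\eta/S$.

\begin{boxC}
\textbf{Main result:} In this setting, neurons merge in finite time. At any width and from any initialization, their number $N$ falls until $TN^2$ is at most of the order of $T+A$, where $A$ bounds the size and total variation of the residual.
\end{boxC}

We develop this result in three steps:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=14pt]
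\item \emph{Quantization.} For any target of bounded variation, $O(T^{-1/2})$ neurons survive, and they are separated by $cT$ at most times (Section~\ref{sec:count}).
\item \emph{Complexity.} On a curved target, no width can sustain a residual of bounded-variation norm below $cT^{1/3}$ (Section~\ref{sec:complexity}).
\item \emph{Sharpness.} For absolute-value units learning the Euclidean norm, a lattice of neurons persists if its spacing exceeds $T^{1/3}$ and coarsens if it is finer, up to logarithmic factors (Section~\ref{sec:lattice}).
\end{itemize}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:mechanism} explains the mechanism and shows that it fails in dimension four and higher. Section~\ref{sec:outlook} discusses the limits of the results. All proofs are in the appendix.

\section{Permutation Symmetry in a Planar ReLU Layer}\label{sec:setting}

Inputs lie on the unit circle and are identified with angles $x\in\R/2\pi\Z$. They have a strictly positive Lipschitz density $p$. Neuron $i$ has a unit weight vector with angle $b_i$ and a fixed output sign $s_i\in\{\pm1\}$. The network is
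\begin{equation}
f(x)=\frac1m\sum_{i=1}^m s_i\,u(b_i-x),\qquad u(z)=\sigma(\cos z),
\end{equation}
where $\sigma$ is the ReLU or the absolute value. The angles $b_i$ live on $\Circ=\R/2\pi\Z$ for the ReLU and on $\Circ=\R/\pi\Z$ for the absolute value.

Labels equal a target $y(x)$ plus independent centered noise of variance $\varsigma^2>0$. We write $r=y-f$ for the residual and $\bv{r}=\sup|r|+{\rm TV}(r)$, where TV is the total variation over the circle. We assume $\bv{y}<\infty$, which allows discontinuous targets. Note that $\bv f\le5$ always.

Consider online SGD on the squared loss in the mean-field scaling. A step adds to $b_i$ the batch average of $\eta s_iu'(b_i-x)(r(x)+\text{noise})$. Measure time as $\eta$ times the number of steps. Matching the mean of the step and the covariance due to label noise gives the diffusion model (see Refs.~\cite{sme,flows})
\begin{equation}\label{eq:sde}
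db_i=s_i\int u'(b_i-x)\,R(dx,dt),\qquad R(dx,dt)=r_t(x)p(x)\,dx\,dt+\sqrt T\,W(dx,dt).
\end{equation}
Here $T=\varsigma^2\eta/S$, and $W$ is white noise with intensity $p(x)\,dx\,dt$. All neurons share this noise because they see the same examples. Weak solutions exist because the drift and covariance are bounded and continuous, and our results hold for every solution. We assume $0<T\le1$. Unless stated otherwise, the constants $c,C>0$ depend only on $p$.

\begin{definition}
The number of distinct neurons, $N_t$, is the number of distinct pairs $(s_i,b_i(t))$. The separation $\Delta_t$ is the smallest distance in $\Circ$ between two distinct neurons of the same sign, and is $+\infty$ if there is no such pair.
\end{definition}

At time $t$, the network is exactly a weighted sum of $N_t$ units. Neurons of opposite sign already differ in their output weights, so they are not compared. Ref.~\cite{position} uses squared distances, which only doubles the exponent $\beta$.

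\section{Noise Merges Neurons in Finite Time}\label{sec:count}

At $T=0$, Eq.~\eqref{eq:sde} is a Lipschitz differential equation, and distinct neurons stay distinct. At any positive temperature and time, their expected number is bounded independently of the width.

\begin{theorem}[Number of neurons]\label{thm:count}
For every width, initialization, $A>0$, $t>0$ and $n\ge C(1+\sqrt{A/T})$, the diffusion \eqref{eq:sde} satisfies
\begin{equation}\label{eq:tail}
\Prob\Big(N_t>n\ \text{ and }\ \sup_{s\le t}\bv{r_s}\le A\Big)\le4e^{-cTnt}.
\end{equation}
Moreover, $N_t$ is nonincreasing, and with $A_0=\bv y+5$,
\begin{equation}\label{eq:mean}
\E N_t\le C\Big(\frac1{Tt}+\sqrt{\frac{A_0}T}\Big).
\end{equation}
\end{theorem}

The theorem does not assume that training converges or comes close to a symmetric state. The conjecture also asks for a gap between every pair of distinct neurons. Such a gap cannot hold at all times, since two neurons that merge must first become close. It holds outside a set of times of small total length.

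\begin{theorem}[Separation]\label{thm:gap}
For every width and initialization, every $t>0$ and every $0<\delta\le cT/A_0$, the diffusion \eqref{eq:sde} satisfies
\begin{equation}
\E\int_t^\infty\mathbf 1\{\Delta_s\le\delta\}\,ds\le\frac{C\delta}{T}\,\E N_t.
\end{equation}
\end{theorem}

The integral runs over the entire future. Fix the target and take $t=T^{-1/2}$. From then on, any two neurons of the same sign either coincide or are more than $cT/A_0$ apart, except during an expected total time $O(T^{-1/2})$. In this sense the space quantization conjecture holds for Eq.~\eqref{eq:sde}, with $\kappa=T$ and $\beta=1$.

\section{Temperature Limits Model Complexity}\label{sec:complexity}

Ref.~\cite{position} hypothesizes that the symmetry of a trained model adapts to its target. Eq.~\eqref{eq:tail} identifies a feedback of this kind. Only the residual keeps neurons apart, and sustaining a large number $N$ of them requires $\bv r\gtrsim TN^2$. On the other hand, $N$ units cannot approximate a curved target better than $\bv r\gtrsim1/N$. The two requirements balance at $N\approx T^{-1/3}$.

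\begin{corollary}[Resolution limit]\label{cor:limit}
Suppose that, on some arc, $y$ is $C^2$ and $y''+y$ is bounded away from zero. There is $c>0$, depending only on $p$ and $y$, such that for every width, initialization and $s,t\ge0$, the diffusion \eqref{eq:sde} satisfies
\begin{equation}
\Prob\Big(\sup_{s\le s'\le s+t}\bv{r_{s'}}\le cT^{1/3}\Big)\le4\exp(-cT^{2/3}t).
\end{equation}
\end{corollary}

The equation $y''+y=0$ describes restrictions of linear functions to the circle, so the hypothesis says that the target is curved somewhere. The corollary applies even to an arbitrarily wide network that starts with an arbitrarily accurate fit.

\paragraph{Trained magnitudes and sampling noise} The argument extends to the $2$-homogeneous parametrization, in which the magnitude of each unit is learned as well. It also extends to the diffusion with the exact minibatch covariance \cite{sme}.

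\begin{proposition}\label{prop:variants}
\begin{enumerate}[label=(\alph*),noitemsep,topsep=0pt]
\item Let $f(x)=\frac1m\sum_is_i|w_i|\,\sigma(w_i\cdot x)$, with unconstrained $w_i\in\R^2$ that are nonzero initially. Let $dw_i=s_i\int\nabla_{w_i}[\,|w_i|\sigma(w_i\cdot x)]\,R(dx,dt)$. Then Eq.~\eqref{eq:tail} and Corollary~\ref{cor:limit} hold, where $b_i$ is the angle of $w_i$.
\item Let $y$ be Lipschitz, and give the noise in Eq.~\eqref{eq:sde} the full covariance of the stochastic gradient. Then Theorems~\ref{thm:count} and~\ref{thm:gap} and Corollary~\ref{cor:limit} hold, with constants that also depend on $y$ and $\varsigma$.
\end{enumerate}
\end{proposition}

\section{A Neuron Lattice Attains the Exponent $1/3$}\label{sec:lattice}

The upper bounds leave open the possibility that noise quickly destroys the layer. We now show, in a basic example, that learning resists the noise at the predicted scale.

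Let $\sigma$ be the absolute value, let all signs be positive, let $p$ be uniform, and let $y\equiv2/\pi$. As a homogeneous function on the plane, this target is a multiple of the Euclidean norm. It is fitted exactly by a uniform continuum of neurons. Write $\rho_t=\frac1m\sum_i\delta_{b_i(t)}$, and define the discrepancy ${\rm disc}(\rho)=\sup_I\big|\rho(I)-|I|/\pi\big|$, where $I$ ranges over arcs of $\R/\pi\Z$.

\begin{theorem}[Lattice spacing]\label{thm:lattice}
In this example, there are absolute constants $C,T_0>0$ such that the following hold for $T\le T_0$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=0pt]
\item Let $\Lambda=\log(1/T)$ and suppose that ${\rm disc}(\rho_0)\le T^{1/3}\Lambda^{-C}$. There is a deterministic time $t_1\le T^{-2/3}$ such that, with probability at least $1-T$,
\[
\bv{r_t}\le T^{1/3}\Lambda^C\ \text{ for all }t\le t_1,\qquad N_t\le T^{-1/3}\Lambda^C\ \text{ for all }t\ge t_1.
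\]
\item Let $\Lambda\ge\log(1/T)$ and $2\le m\le T^{-1/3}\Lambda^{-C}$, and start from equally spaced neurons. With probability at least $1-e^{-\Lambda}$, for all $t\le e^\Lambda$, the gaps between consecutive neurons lie in $[\frac{\pi}{2m},\frac{3\pi}{2m}]$ and $\bv{r_t}\le C/m$.
\end{enumerate}
\end{theorem}

Part (i) covers equally spaced layers of any width above $T^{-1/3}\Lambda^C$. With probability tending to one as $T\to0$, it also covers independent uniform initialization with $m\ge1/T$. Together, the two parts locate the largest stable width of an equally spaced layer at $T^{-1/3}$, up to logarithms and over any polynomial time horizon. Taking the largest $m$ in part (ii) shows that the threshold $\sqrt{A/T}$ in Theorem~\ref{thm:count} and the error $T^{1/3}$ in Corollary~\ref{cor:limit} are both attained up to logarithms.

\section{Mechanism and Dimension}\label{sec:mechanism}

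\paragraph{Mechanism:} Ref.~\cite{position} suggests that symmetric states attract noisy dynamics because the noise is weaker there. Here the rate at which it weakens is what matters. Two ReLU neurons at angle $g$ disagree about whether to fire on a wedge of inputs of probability proportional to $g$. Their gap therefore has variance of order $Tg$ per unit time, whereas a smooth activation would give $Tg^2$. A variance linear in $g$ is that of a branching population, which can die out in finite time.

The gaps thus behave like competing species, and the residual acts as their fitness. The ratio of two adjacent gaps responds only to the difference of their fitnesses. Over disjoint pairs, these differences add up to $O(\bv r)$, while the effect of the noise adds up to at least a constant times $TN^2$.

Coalescence in one-dimensional flows with rough noise is classical \cite{harris,lejan}. Without the learning drift, Eq.~\eqref{eq:sde} is a close relative of the flows of Bertoin and Le Gall \cite{bertoin} and Dawson and Li \cite{dawson}, and the term $1/(Tt)$ is the rate of Kingman's coalescent \cite{kingman}. Our test function is the binary entropy, which gives the mean absorption time of the Wright--Fisher diffusion \cite{ewens}. The work here lies in controlling the learning drift, which depends on all the neurons and dominates the noise at large scales.

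\paragraph{Dimension:} In higher dimension, an example in the wedge also pushes the two neurons apart sideways. Let $x\sim\mathcal N(0,I_d)$, $w_i\in S^{d-1}$ and $f(x)=\frac1m\sum_is_i(w_i\cdot x)_+$. The analogue of Eq.~\eqref{eq:sde} is
\begin{equation}\label{eq:sphere}
dw_i=s_i\int K(w_i,x)\,R(dx,dt)-\frac{T(d-1)}4w_i\,dt,\qquad K(w,x)=\mathbf 1\{w\cdot x>0\}\big(x-(w\cdot x)w\big).
\end{equation}
Here $p$ is the Gaussian density, and the second term keeps $w_i$ on the sphere.

\begin{theorem}[No merging in dimension at least four]\label{thm:dimension}
Let $d\ge4$ and $|y(x)|\le A|x|$. In every solution of Eq.~\eqref{eq:sphere}, two initially distinct neurons of the same sign almost surely never meet. Their angle $\theta_t$ satisfies, for $0<\delta\le1$,
\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\mathbf 1\{\theta_s\le\delta\}\,ds\le C(d,A)\,\frac\delta T.
\]
\end{theorem}

A layer that starts with $m$ distinct neurons therefore keeps all of them, and no separation uniform in the width is possible. The proof adapts the two-point analysis of isotropic flows \cite{lejan}.

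\section{Outlook and Alternative Views}\label{sec:outlook}

In the diffusion model, the temperature version of the space quantization conjecture holds for normalized ReLU layers in the plane, and fails for Gaussian inputs in dimension at least four. We do not settle dimension three. Three objections mark the other limits of these results.

\paragraph{SGD is not a diffusion:} All our theorems concern continuous-time models. At a finite step size, nearby neurons can jump over each other, and we do not claim that they merge exactly.

\paragraph{Normalization matters:} The proofs use that neurons with the same sign and direction turn at the same rate. This holds for unit-norm weights and for the parametrization in Proposition~\ref{prop:variants}(a). It need not hold when the inner and outer weights have unrelated magnitudes.

\paragraph{The lattice may keep coarsening:} Theorem~\ref{thm:lattice}(ii) proves persistence for an equally spaced layer. We have not proved it for the irregular configuration that a wider layer produces in part (i). We also do not know whether the general bound $T^{-1/2}$ improves to $T^{-1/3}$ for every smooth target.

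\appendix
\section{Theory}

\subsection{Dynamics of the Gaps}

Fix a sign $s$ and consider only the neurons of that sign, with their angles lifted continuously to $\R$. An \emph{arc} is an interval $I=[b,b']$ between two such lifts, with $|I|\le|\Circ|$. We write $M_I$ for the martingale part of its length. Two arcs $I=[b,b']$ and $J=[b',b'']$ are \emph{adjacent} if $|I|+|J|\le|\Circ|$. A \emph{gap} is an arc between consecutive distinct neurons.

\begin{lemma}\label{lem:gaps}
\begin{enumerate}[label=(\alph*),noitemsep,topsep=0pt]
\item The drift of $b_i$ is $v_t(b_i)$, where $v_t$ is Lipschitz and $\bv{v_t'}\le C\bv{r_t}$.
\item There is a Lipschitz function $q\ge q_0>0$ such that, for adjacent arcs $I$ and $J$,
\[
\frac{d\langle M_I\rangle}{dt}=T\int_Iq+O(T|I|^2),\qquad\frac{d\langle M_I,M_J\rangle}{dt}=O(T|I||J|).
\]
\item The order of the neurons is preserved, and neurons that meet stay together.
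\end{enumerate}
\end{lemma}

\begin{proof}
On $\R/2\pi\Z$ we have $u''+u=c_\sigma(\delta_{\pi/2}+\delta_{-\pi/2})$, where $c_\sigma=1$ for the ReLU and $c_\sigma=2$ for the absolute value. Since $v=s\,u'*(rp)$,
\[
s\,v'(b)=c_\sigma\big[(rp)(b+\tfrac\pi2)+(rp)(b-\tfrac\pi2)\big]-\big(u*(rp)\big)(b).
\]
This proves (a).

For $I=[b,b']$, the same identity gives, for almost every $x$,
\[
\chi_I(x):=u'(b'-x)-u'(b-x)=c_\sigma\big[\mathbf 1_{I+\pi/2}(x)+\mathbf 1_{I-\pi/2}(x)\big]+O(|I|).
\]
We also have $d\langle M_I,M_J\rangle/dt=T\int\chi_I\chi_J\,p$. Set $q(b)=c_\sigma^2[p(b+\frac\pi2)+p(b-\frac\pi2)]$ and expand the product. It remains to account for overlaps between the shifted arcs. The arcs $I+\frac\pi2$ and $I-\frac\pi2$ overlap only if $|I|>\pi$, and then the overlap is $O(|I|^2)$. The arcs $I\pm\frac\pi2$ and $J\mp\frac\pi2$ overlap only if $|I|+|J|>\pi$, and then the overlap is at most $\min(|I|,|J|)\le\frac2\pi|I||J|$. This proves (b).

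Let $g$ be the difference of any two lifts. Its drift is at most $C\bv{r_t}|g|$ in absolute value. Since $u'$ has bounded variation, $d\langle g\rangle\le CT|g|\,dt$. A continuous semimartingale with $\int_0^t\mathbf 1\{g>0\}g^{-1}d\langle g\rangle<\infty$ has zero local time at $0$ \cite[Chapter IX, Lemma 3.3]{revuz}. Tanaka's formula for $g^+$ and Gronwall's inequality now show that if $g\le0$ at a stopping time, then $g\le0$ afterwards. The same holds for $-g$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

Monotonicity follows from Lemma~\ref{lem:gaps}(c). We first treat one sign and let $N_t$ count only that sign. Let $\zeta=\inf\{t:\bv{r_t}>A\}$.

\paragraph{Step 1: one pair.} Take adjacent arcs with positive lengths $g_1,g_2$, and put $L=g_1+g_2$ and $z=g_1/L$. The drift of $g_i$ is $\alpha_ig_i$, where $\alpha_i$ is the average of $v_t'$ over arc $i$. Write $a_{ij}=d\langle g_i,g_j\rangle/dt$. By It\^o's formula, $z$ has drift
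\[
z(1-z)(\alpha_1-\alpha_2)+\frac{g_1a_{22}-g_2a_{11}+(g_1-g_2)a_{12}}{L^3}.
\]
By Lemma~\ref{lem:gaps}(b), $a_{ii}=Tg_i(\bar q_i+O(g_i))$ and $a_{12}=O(Tg_1g_2)$, where $\bar q_i$ is the average of $q$ over arc $i$. Since $|\bar q_1-\bar q_2|\le CL$, the second term of the drift is $O(T)z(1-z)$. Similarly,
\[
\frac{d\langle z\rangle}{dt}=\frac{g_2^2a_{11}+g_1^2a_{22}-2g_1g_2a_{12}}{L^4}\ge Tz(1-z)\Big(\frac{q_0}L-C\Big).
\]
Let $H(z)=-z\log z-(1-z)\log(1-z)$. Then $0\le H\le\log2$, $z(1-z)|H'|\le1$ and $z(1-z)H''=-1$. Hence
\begin{equation}\label{eq:entropy}
\text{drift of }H(z)\ \le\ |\alpha_1-\alpha_2|+CT-\frac{q_0T}{2L}.
\end{equation}

\paragraph{Step 2: a fixed fraction of the gaps close.} Suppose that $N_{t_0}=N\ge2$ at a stopping time $t_0<\zeta$. Group the gaps into $k=\lfloor N/2\rfloor$ disjoint adjacent pairs, and follow these arcs from then on. Call a pair \emph{active} until one of its two lengths is at most $\epsilon$, and freeze its value of $H$ at that time.

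Suppose that $a$ pairs are active. Their interiors are disjoint, so before $\zeta$,
\[
\sum_{\rm active}|\alpha_1-\alpha_2|\le{\rm TV}(v_t')\le CA,\qquad\sum_{\rm active}\frac1L\ge\frac{a^2}{2\pi}.
\]
The second inequality is Cauchy--Schwarz. By Eq.~\eqref{eq:entropy}, the sum of $H$ over all pairs has drift at most $CA+CTa-q_0Ta^2/(4\pi)$. If $N\ge C(1+\sqrt{A/T})$ with $C$ large, this is at most $-cTN^2$ as long as $a\ge k/2$.

Let $t_\epsilon$ be the minimum of $\zeta$ and the time of the $\lceil k/2\rceil$-th deactivation. The sum of $H$ lies in $[0,k\log2]$, so optional stopping gives
\[
\E[t_\epsilon-t_0\mid\mathcal F_{t_0}]\le\frac{C}{TN}.
\]
As $\epsilon\downarrow0$, each deactivation time increases to the first time at which one arc of that pair vanishes. By monotone convergence, the bound also holds for the limit of $t_\epsilon$. At that limiting time, either $\zeta$ has been reached or at least $k/2\ge N/6$ gaps have closed.

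\paragraph{Step 3: iteration.} Repeat Step 2 until the count is at most $n$ or $\zeta$ is reached. The counts at the starts of the stages exceed $n$, and each is at most $5/6$ of the previous one. Their reciprocals therefore sum to at most $6/n$. The total duration has conditional expectation at most $C/(Tn)$, whatever the starting time and configuration.

By Markov's inequality, the procedure ends within any interval of length $2C/(Tn)$ with conditional probability at least $1/2$. Using consecutive intervals gives the bound $2e^{-cTnt}$ for one sign. Applying this to both signs with $n/2$ proves Eq.~\eqref{eq:tail}. Finally, $\bv{r_t}\le A_0$ always holds, and summing the tail bound over $n$ gives Eq.~\eqref{eq:mean}.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

A \emph{trial} starts from a gap of length $g\in(0,\delta]$ and follows it until it leaves $(0,2\delta)$. The trial succeeds if the gap closes. During a trial, the drift of $g$ is at most $CA_0g$ in absolute value. Also $d\langle g\rangle/dt\ge q_0Tg/2$, provided the constant in $\delta\le cT/A_0$ is small.

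The function $\phi(g)=g\log(g/2\delta)$ takes values in $[-\delta,0]$ and satisfies $|g\phi'|\le2\delta$ and $g\phi''=1$. So $\phi(g)$ has drift at least $q_0T/4-CA_0\delta\ge q_0T/8$. After localization away from zero, optional stopping shows that a trial has conditional expected duration at most $C\delta/T$. Consequently, the conditional expectation of $g$ at the end of the trial is at most $\delta+CA_0\delta^2/T\le3\delta/2$. Each trial thus succeeds with conditional probability at least $1/4$.

From time $t$ on, start a trial as soon as none is running and some gap lies in $(0,\delta]$. Every success lowers the number of distinct neurons, so there are at most $N_t$ successes. The expected number of trials is therefore at most $4\E N_t$. The trials cover the set $\{s\ge t:\Delta_s\le\delta\}$, and adding their durations proves the theorem.\qed

\subsection{Proofs of Corollary~\ref{cor:limit} and Proposition~\ref{prop:variants}}

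\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $|y''+y|\ge\mu>0$ on an arc of length $L$, and suppose that $\bv r\le A\le\mu/2$. A network with $N$ distinct neurons has at most $2N$ kinks. They cut the arc into at most $3N$ pieces, on each of which $f''+f=0$. On a piece of length $g$, the function $r''=y''+y-r$ has constant sign and modulus at least $\mu/2$, so $\int|r'|\ge\mu g^2/8$. Summing over the pieces gives $A\ge c_1/N$, where $c_1=\mu L^2/24$.

Take $A=\epsilon T^{1/3}$ and $n=c_1/(2A)$. For a small constant $\epsilon$, we have $A\le\mu/2$ and $n\ge C(1+\sqrt{A/T})$. If $\bv r\le A$ throughout $[s,s+t]$, then $N_{s+t}>n$. Now apply Eq.~\eqref{eq:tail} to the process started at time $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
The preceding proofs use the dynamics only through Lemma~\ref{lem:gaps}, so we check that lemma.

(a) Write $w=|w|e^{ib}$, $dG_0=\int u(b-x)R(dx,dt)$ and $dG_1=\int u'(b-x)R(dx,dt)$. The unit equals $|w|^2u(b-x)$, so $dw=sw(2\,dG_0+i\,dG_1)$. Thus $w$ is a stochastic exponential and never vanishes. The imaginary part of $d\log w$ is
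\[
db=s\,dG_1-T\big((u^2)'*p\big)(b)\,dt.
\]
The noise is the same as in Eq.~\eqref{eq:sde}. Since $(u^2)''$ has bounded variation, Lemma~\ref{lem:gaps}(a) holds with $\bv{v_t'}\le C(\bv{r_t}+T)$, and part (c) follows as before after localization. Replacing $A$ by $A+T$ changes the threshold in Eq.~\eqref{eq:tail} only by a constant factor.

(b) The covariance of two arcs becomes
\[
\frac{d\langle M_I,M_J\rangle}{dt}=T\int\chi_I\chi_J\Big(1+\frac{r_t^2}{\varsigma^2}\Big)p-\frac T{\varsigma^2}\int\chi_Ir_tp\int\chi_Jr_tp.
\]
The last term is $O(T|I||J|)$. Because $f$ is bounded and $1$-Lipschitz, the weight $(1+r_t^2/\varsigma^2)p$ is uniformly bounded, Lipschitz and bounded below. Lemma~\ref{lem:gaps} therefore holds with a time-dependent $q$, which does not affect the proofs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lattice}}

We follow $n$ marked neurons and show that they stay close to a rotating lattice. In part (ii), all neurons are marked. In part (i), the marked neurons control the residual, and Theorem~\ref{thm:count} then bounds the count.

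\paragraph{Setup.} Let $U(z)=\frac1{2\pi}\int_0^{2\pi}u(z-x)u(x)\,dx$. This function is $\pi$-periodic and equals $\frac1\pi[\sin z+(\frac\pi2-z)\cos z]$ on $[0,\pi]$. Since $y$ is constant, the drift is $v=F*\rho$, where $F=-U'$ is odd. Thus $v'=\Gamma*\rho$ with $\Gamma=F'$. The function $\Gamma$ is continuous, even and smooth on $[0,\pi]$, and $\Gamma''$ is a finite measure on $\R/\pi\Z$. The Fourier series of $|\cos z|$ gives
\begin{equation}\label{eq:fourier}
\Gamma(z)=\sum_{k\in\Z}\gamma(k)e^{2ikz},\qquad\gamma(k)=\frac{16k^2}{\pi^2(4k^2-1)^2}.
\end{equation}

Label the neurons in increasing order in $[0,\pi)$ at time $0$. Fix $2\le n\le m$ and put $\ell=\pi/n$. Mark the neurons $X_j=b_{\lfloor jm/n\rfloor+1}$ for $0\le j<n$, and set $X_{j+n}=X_j+\pi$. Let $g_j=X_{j+1}-X_j$ and
\[
D_j=X_j-j\ell-\frac1n\sum_{i=0}^{n-1}(X_i-i\ell),\qquad\psi_j=\frac{g_j}\ell-1.
\]
Both vectors have mean zero on $\Z/n\Z$. They are related by $\psi=\nabla D$, where $(\nabla D)_j=(D_{j+1}-D_j)/\ell$. We write $\|\cdot\|$ for the maximum norm and its operator norm.

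Let $\bar\rho=\frac1n\sum_j\delta_{X_j}$. Put $\iota=0$ if $n=m$, and $\iota=1$ otherwise. Order is preserved, so at all times
\begin{equation}\label{eq:cdf}
\rho-\bar\rho=E'\quad\text{for a periodic function $E$ with }\sup|E|\le C\iota\ell.
\end{equation}
Hence ${\rm disc}(\rho)\le C(\ell+\|D\|)$. The difference between $\rho$ and the uniform measure is the derivative of a function $\tilde E$ bounded by ${\rm disc}(\rho)$. Then $r=-u'*\tilde E$ and $r'=-u''*\tilde E$, so
\begin{equation}\label{eq:residual}
\bv r\le C(\ell+\|D\|).
\end{equation}

\begin{lemma}\label{lem:lattice}
There is an absolute constant $C_0$ with the following property for all small $T$. Let $\Lambda\ge\log(1/T)$, $n\le1/T$ and $1\le t_*\le e^\Lambda$. Put
\[
\varepsilon=\sqrt{T/\ell}+\iota\ell,\qquad h=\min(t_*,\ell^{-2}),\qquad\vartheta=\varepsilon\sqrt h.
\]
Suppose that $\vartheta\le\Lambda^{-C_0}$, $\|D(0)\|\le\varepsilon$ and $\|\psi(0)\|\le\vartheta$. Then, with probability at least $1-\frac12e^{-\Lambda}$, we have $\|D\|\le\Lambda^{C_0}\varepsilon$ and $\|\psi\|\le\frac12$ throughout $[0,t_*]$.
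\end{lemma}

\begin{proof}
Let $K=\Lambda^{C_0/3}$ and $B=K\varepsilon$, so that $K^3\vartheta\le1$. Let $\zeta$ be the minimum of $t_*$ and the first time at which $\|D\|=B$ or $\|\psi\|=K^2\vartheta$. Up to $\zeta$, we have $\|\psi\|\le1/K\le\frac12$. We show that, with high probability, neither threshold is reached.

We write $a\preceq b$ if $a\le\Lambda^Cb$ for an absolute constant $C$ \emph{that does not depend on $C_0$}. All times below lie in $[0,\zeta]$.

\paragraph{Step 1: the equation for the gaps.} The drift of $g_j$, divided by $g_j$, is
\[
\int_0^1(\Gamma*\rho)(X_j+zg_j)\,dz=\Sigma_j+\omega_j,
\]
where $\Sigma_j$ is the contribution of $\bar\rho$ and $\omega_j$ is that of $\rho-\bar\rho$. By Eq.~\eqref{eq:cdf}, the function $\Gamma*(\rho-\bar\rho)$ has derivative $\Gamma''*E=O(\iota\ell)$. Since all $g_j\le2\ell$, this gives $\|\nabla\omega\|\le C\iota\ell$.

Next,
\[
\Sigma_j=\frac1n\sum_{i=j-n+1}^{j}\int_0^1\Gamma(X_j+zg_j-X_i)\,dz.
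\]
On the convex set of ordered configurations, every argument lies in $[0,\pi]$, where $\Gamma$ is smooth. Hence $\Sigma_j$ equals its first-order Taylor polynomial at $D=0$, up to an error $O(\|D\|^2)$.

To find this polynomial, write $\Sigma_j=(V_{j+1}-V_j)/g_j$ with $V_j=\frac1n\sum_iF(X_j-X_i)$. At $D=0$, the vector $V$ vanishes because $F$ is odd. Its linearization there is $-GD$, where
\[
(GD)_j=\frac1n\sum_i\Gamma\big((j-i)\ell\big)(D_i-D_j).
\]
Since $G$ commutes with $\nabla$, we get $\Sigma=-G\psi+O(\|D\|^2)$.

Let $M_j$ be the martingale part of $\log g_j$, stopped at $\zeta$. By Lemma~\ref{lem:gaps}(b), $d\langle M_j\rangle/dt\le CT/\ell\le C\varepsilon^2$. The It\^o correction to $\log g_j$ obeys the same bound. Define $Y=\psi-\log(1+\psi)+M$ entrywise. Then
\begin{equation}\label{eq:psi}
\psi(t)-\psi(s)=Y(t)-Y(s)+\int_s^t(-G\psi+\omega+e)\,dt',\qquad\|e\|\le CB^2,\quad\|\nabla\omega\|\le C\varepsilon.
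\end{equation}

\paragraph{Step 2: the linear operator.} By Eq.~\eqref{eq:fourier}, the eigenvalue of $G$ on $j\mapsto e^{2ikj\ell}$ is
\[
\lambda_k=\sum_{a\in\Z}\big[\gamma(k+an)-\gamma(an)\big].
\]
We have $\gamma(0)=0$, and $x^{-2}\le\pi^2\gamma(x)\le\frac{16}9x^{-2}$ for $|x|\ge1$. Moreover, $\sum_a(k+an)^{-2}=\ell^2/\sin^2(k\ell)$ and $\sum_{a\ne0}(an)^{-2}=\ell^2/3$. Therefore, for $1\le k\le n/2$,
\begin{equation}\label{eq:eigen}
\frac{11}{27}\,\frac{\ell^2}{\sin^2(k\ell)}\le\pi^2\lambda_k\le\frac{16}9\,\frac{\ell^2}{\sin^2(k\ell)}.
\end{equation}
In particular, $c\ell^2\le\lambda_k\le C$. The function $\gamma$ is convex on $[1,\infty)$, being a power series in $x^{-2}$ with positive coefficients. So $k\mapsto\lambda_k$ is convex on $[1,n-1]$ and symmetric about $n/2$, and hence nonincreasing on $[1,n/2]$.

From now on, every Fourier multiplier is defined to vanish on constants, and $P$ denotes the projection onto vectors of mean zero. Projection onto an interval of frequencies has norm $O(\log n)$, by the bound on the Dirichlet kernel. Summation by parts then shows that any multiplier has norm at most $C\log n$ times the sum of its supremum and its total variation.

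Put $J=G^{1/2}$. The functions $\lambda^{a/2}e^{-\tau\lambda}$ and $(1-e^{-\tau\lambda})\lambda^{-1/2}$ are unimodal in $\lambda$. Hence, for $a=0,1,2,3$ and $\tau\ge0$,
\begin{equation}\label{eq:semigroup}
\|J^ae^{-\tau G}\|\preceq(1+\tau)^{-a/2}e^{-c\ell^2\tau},\qquad\|(P-e^{-\tau G})J^{-1}\|\preceq\sqrt\tau.
\end{equation}
The multiplier of $J\nabla$ is $2ie^{ik\ell}\sqrt{\lambda_k}\sin(k\ell)/\ell$. By Eq.~\eqref{eq:eigen}, its modulus is bounded above and below. Both $\lambda_k$ and $\sin(k\ell)$ are monotone on $[1,n/2]$, so the logarithm of the modulus has variation $O(\log n)$. The phase has bounded variation. It follows that
\begin{equation}\label{eq:equiv}
\|J\nabla\|\preceq1,\qquad\|(J\nabla)^{-1}\|\preceq1.
\end{equation}
Thus $\|J\psi\|\preceq\|D\|\preceq\|J\psi\|$ and $\|J^{-1}\omega\|\preceq\varepsilon$.

\paragraph{Step 3: the noise.} For integers $s\ge0$ and $\tau\ge1$, the exponential martingale inequality gives
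\[
\Prob\Big(\sup_{s\le t\le s+\tau}|M_j(t)-M_j(s)|>\Lambda\varepsilon\sqrt\tau\Big)\le2e^{-c\Lambda^2}.
\]
There are $O(e^{3\Lambda})$ relevant triples $(j,s,\tau)$. So, with probability at least $1-\frac12e^{-\Lambda}$,
\[
\|M(t)-M(s)\|\le2\Lambda\varepsilon\sqrt{2+t-s}\qquad\text{for all }s\le t\le t_*.
\]
The rest of the proof is deterministic on this event. The derivative of $z-\log(1+z)$ has modulus at most $2|z|$ for $|z|\le\frac12$. Therefore
\begin{equation}\label{eq:Y}
\|Y(t)-Y(s)\|\le2\Lambda\varepsilon\sqrt{2+t-s}+\frac2K\|\psi(t)-\psi(s)\|.
\end{equation}

\paragraph{Step 4: increments of $\psi$.} We claim that
\begin{equation}\label{eq:holder}
\|\psi(t)-\psi(s)\|\preceq B\sqrt{1+\tau},\qquad\tau=t-s.
\end{equation}
If $\tau>h$, then $h=\ell^{-2}$, and the claim follows from $\|\psi\|\le2\|D\|/\ell\le2B\sqrt h$.

For $\tau\le h$, split the increment using $P=(P-e^{-\tau G})+e^{-\tau G}$. By Eqs.~\eqref{eq:semigroup} and~\eqref{eq:equiv}, the first part is $\preceq B\sqrt\tau$. For the second part, apply $e^{-\tau G}$ to Eq.~\eqref{eq:psi}, writing $G\psi=J(J\psi)$ and $P\omega=J(J^{-1}\omega)$. Together these give
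\[
\|\psi(t)-\psi(s)\|\preceq B\sqrt\tau+\|Y(t)-Y(s)\|+\frac{\tau(B+\varepsilon)}{\sqrt{1+\tau}}+\tau B^2.
\]
Here $\tau B^2\le K\vartheta B\sqrt\tau\le B\sqrt\tau$. Insert Eq.~\eqref{eq:Y}. For large $C_0$, the term with the factor $2/K$ can be absorbed into the left side, which proves Eq.~\eqref{eq:holder}.

There are two consequences. First, Eq.~\eqref{eq:Y} and $B/K=\varepsilon$ give
\begin{equation}\label{eq:Y2}
\|Y(t)-Y(s)\|\preceq\varepsilon\sqrt{1+t-s}.
\end{equation}
Second, $\|\psi\|\preceq B\sqrt h=K\vartheta$. If $h=\ell^{-2}$, this was noted above. If $h=t_*$, it follows from Eq.~\eqref{eq:holder} with $s=0$.

\paragraph{Step 5: the displacement.} By Eq.~\eqref{eq:psi}, the vector $\psi-PY$ is absolutely continuous in time. Variation of constants gives
\[
\psi(t)=e^{-tG}\big[\psi(0)+Y(t)-Y(0)\big]+\int_0^te^{-(t-s)G}\big[G(Y(t)-Y(s))+\omega(s)+e(s)\big]ds.
\]
Apply $J$, and use Eqs.~\eqref{eq:semigroup}, \eqref{eq:equiv} and~\eqref{eq:Y2}:
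\[
\|D(t)\|\preceq\varepsilon+\varepsilon\int_0^t\frac{e^{-c\ell^2\tau}}{1+\tau}\,d\tau+B^2\int_0^t\frac{e^{-c\ell^2\tau}}{\sqrt{1+\tau}}\,d\tau
\preceq\varepsilon+B^2\sqrt h=\varepsilon(1+K^2\vartheta)\le2\varepsilon.
\]

We have shown that $\|D\|\preceq\varepsilon$ and $\|\psi\|\preceq K\vartheta$ up to $\zeta$, with exponents independent of $C_0$. For large $C_0$, these bounds are strictly below the thresholds $K\varepsilon$ and $K^2\vartheta$. By continuity, $\zeta=t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
(ii) Take $n=m$ and $t_*=e^\Lambda$. Then $D(0)=0$, $h=\ell^{-2}$, and $\vartheta=\sqrt{T/\ell^3}\le\Lambda^{-C_0}$ if $C$ is large. Lemma~\ref{lem:lattice} gives $\|\psi\|\le\frac12$, which is the claim about the gaps. It also gives $\|D\|\le\Lambda^{C_0}\vartheta\ell\le\ell$, so Eq.~\eqref{eq:residual} bounds the residual by $C/m$.

(i) Take $n=\lceil T^{-1/3}\rceil$. Since $1/m\le{\rm disc}(\rho_0)$, we have $n<m$. Both $\ell$ and $\varepsilon$ are of order $T^{1/3}$. Put $t_*=t_1=\Lambda^{-2C_0}\varepsilon^{-2}$. For small $T$, we have $1\le t_1\le\min(\ell^{-2},T^{-2/3})$, and so $\vartheta=\Lambda^{-C_0}$.

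Initially, $\|D\|=O({\rm disc}(\rho_0))$ and $\|\psi\|=O({\rm disc}(\rho_0)/\ell)$. The hypotheses of Lemma~\ref{lem:lattice} therefore hold if $C$ is large. With probability at least $1-T/2$, the lemma and Eq.~\eqref{eq:residual} give
\[
\sup_{t\le t_1}\bv{r_t}\le A:=T^{1/3}\Lambda^{C_0+1}.
\]
Now apply Eq.~\eqref{eq:tail} at time $t_1$, with this $A$ and the threshold $T^{-1/3}\Lambda^C$. For large $C$ this threshold is admissible, and the right side is at most $4\exp(-c\Lambda^{C-2C_0})\le T/2$. The bound on $N_t$ extends to all later times by monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dimension}}

In this proof, constants depend on $d$ and $A$. Let $w,w'$ be the two weight vectors and $\theta$ their angle.

Split $x$ into its component in the plane of $w,w'$ and the orthogonal remainder. The in-plane components of $K(w,x)$ and $K(w',x)$ are tangent to the great circle through $w$ and $w'$. In polar coordinates, their signed lengths have second moment $\frac12$ and mixed moment
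\[
\frac1\pi\int_{\theta-\pi/2}^{\pi/2}\sin a\,\sin(a-\theta)\,da=\frac{1-Q(\theta)}2,\qquad Q(\theta)=1-\frac{(\pi-\theta)\cos\theta-\sin\theta}\pi.
\]
Both neurons fire with probability $(\pi-\theta)/(2\pi)$. Hence
\[
\E_x\big[K(w,x)\cdot K(w',x)\big]=\frac{1-Q}2\cos\theta+(d-2)\frac{\pi-\theta}{2\pi},\qquad
\frac{d\langle\cos\theta\rangle}{dt}=TQ\sin^2\theta.
\]

The learning drift $V(w)=s\,\E_x[r(x)K(w,x)]$ is tangent to the sphere. It is also Lipschitz, because $|r(x)|\le(A+1)|x|$, and the wedge on which the two indicators differ has probability $\theta/\pi$ independently of $|x|$. Its contribution to the drift of $\cos\theta$ is $-(V(w)-V(w'))\cdot(w-w')=O(\theta^2)$.

By It\^o's formula, for $0<\theta\le2$,
\begin{align*}
\text{drift of }\theta&=T(d-2)\Big(\frac\theta{2\pi\sin\theta}-\frac12\tan\frac\theta2\Big)+O(\theta)=\frac{T(d-2)}{2\pi}+O(\theta),\\
\frac{d\langle\theta\rangle}{dt}&=TQ(\theta)=\frac{2T\theta}\pi+O(\theta^2).
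\end{align*}
For $d\ge4$, $0<\theta\le1$ and $0\le\delta\le1$, it follows that
\begin{equation}\label{eq:bessel}
\text{drift of }\log(\theta+\delta)\ \ge\ \frac T\pi\,\frac\delta{(\theta+\delta)^2}-C.
\end{equation}

First take $\delta=0$. Start at a time when $0<\theta\le\frac12$, and stop when $\theta$ leaves $(0,1)$. On a bounded time interval, $\log\theta$ is bounded above and its drift is bounded below. Its local martingale part is therefore bounded above, and so has a finite limit. Thus $\log\theta$ cannot tend to $-\infty$ in finite time. By continuity, $\theta$ crosses from $1$ to $\frac12$ only finitely often in bounded time. Hence $\theta$ never reaches zero.

For $\delta>0$, extend $\log(\theta+\delta)$ from $[0,1]$ to a smooth function that is constant on $[2,\pi]$ and whose first two derivatives on $[1,2]$ are bounded uniformly in $\delta$. It\^o's formula and Eq.~\eqref{eq:bessel} give
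\[
\frac T{4\pi\delta}\,\E\int_0^t\mathbf 1\{\theta_s\le\delta\}\,ds\le Ct+C+\log\frac1\delta.
\]
Dividing by $t$ and letting $t\to\infty$ completes the proof.\qed

\end{document}
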